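\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Sol}{\mathcal R}
\newcommand{\grph}{{\rm grph}\,}
\newcommand{\ball}[2]{{\rm B}(#1, #2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\title[A sharp Lyusternik--Graves theorem for hemiregularity]
{A sharp Lyusternik--Graves theorem for the hemiregularity of mappings
with application to constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

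\begin{abstract}
This paper studies whether a metrically regular system remains solvable,
at a linear rate, under perturbations which are merely continuous. For
Lipschitz systems of equations and inequalities in finite dimensions, the
answer is shown to be positive if at most two of the equations are
nonsmooth and, more generally, if all but two of them satisfy Clarke's rank
condition. For three equations it is negative, even in the piecewise linear
case. For semialgebraic multifunctions it is positive outside a set of
values of codimension at least three. The consequences include an implicit
multifunction theorem for uniform hemiregularity with regularity
assumptions on the unperturbed problems only, a Lyusternik--Graves theorem
for calm perturbations, and a nonconvex multiplier rule expressed through
directional derivatives at the solution. In each of them the number two is
best possible.
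\end{abstract}

\maketitle


\section{Introduction}    \label{Sect:1}

Two classical principles guarantee that a constraint system remains
solvable after a perturbation. The first is the Lyusternik--Graves theorem.
It applies to any metrically regular mapping, but the perturbation must have
a small Lipschitz constant around the reference point (see
\cite[Theorem 5E.1]{DonRoc14}). The second rests on Brouwer's fixed point
theorem and was used in optimization by Halkin \cite{Halk74}. It admits any
continuous perturbation which is small at the reference point, but the
mapping to be perturbed must be linear and onto. Its conclusion is the
property known as hemiregularity or semiregularity (see
\cite{AraMor11,Krug09} and \cite[Theorem 3.4]{CiFaKr19}). Perturbations of
the second kind arise naturally in nonsmooth analysis. For instance, the
difference between a piecewise smooth mapping and its first-order expansion
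is small at the reference point, whereas its Lipschitz constant need not be
small in any neighbourhood.

In \cite{Uder17} Uderzo showed that a uniform variant of hemiregularity
turns problem calmness into the exactness of penalty functions, and he
established an implicit multifunction theorem for this property. That
theorem imposes a slope condition on all the perturbed problems, whereas
the classical implicit function theorem requires nondegeneracy of the
unperturbed problem only. One is thus led to ask whether the two principles
have a common extension: {\it does the metric regularity of a system
guarantee that its small continuous perturbations are solvable, at a linear
rate?}

Positive results of this kind are available when some topological
information is supplied. This can be a continuous right inverse, as provided
by Clarke's rank condition (see \cite{ArIzZh20}), or an assumption on the
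localized inverse images, as in the recent \cite[Theorem 4.1]{Roub26}. The
robust solvability of a system of equations is known to be equivalent to the
non-extendability of a mapping into a sphere (see \cite{FraKrc15}). None of
these results says whether the required topological property follows from
metric regularity. Notice that a metrically regular mapping may have no
continuous local right inverse, as happens for $z\mapsto z^2/|z|$ in the
complex plane.

It turns out that the answer depends on the number of nonsmooth equations.

\begin{itemize}

\item It is positive for Lipschitz systems in $\R^n$ consisting of any number
of inequalities, any number of smooth equations, and at most two further
equations. The smooth equations can be replaced by Lipschitz ones satisfying
Clarke's rank condition (Theorem \ref{thm:main}).

\item It is negative for three equations in four unknowns, even piecewise
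linear ones (Example \ref{ex:Q} and Remark \ref{rem:PL}). Moreover, a
metrically regular Lipschitz mapping into $\R^3$ can lose hemiregularity upon
addition of a Lipschitz term with zero derivative at the reference point
(Example \ref{ex:calm}).

\item For semialgebraic multifunctions with closed graph, it is positive
outside a set of values of codimension at least three, and this bound is
attained (Theorem \ref{thm:tame}).

\end{itemize}

The positive results come from lifting a small circle many times and then
closing the lifted path by a pigeonhole argument. This is a local and
quantitative relative of Smale's theorem \cite{Smal57} on the action of
proper open mappings on fundamental groups. Path lifting is a standard tool
for Lipschitz quotient mappings (see \cite{BJLPS99}). The negative results
come from composing the Hopf mapping with a fold. Topologists have long known
that open mappings between spheres can be homotopically trivial (see
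\cite{Wals75}); what is needed here is an example which is Lipschitz and open
at a linear rate.

The paper is organized as follows. Section \ref{Sect:2} introduces the
property under study, relates it to implicit multifunction theorems and
presents the basic counterexamples. Section \ref{Sect:3} explains its role
in constrained optimization. Section \ref{Sect:4} contains the main results.
A solvability theorem is first proved in a metric setting, and it is then
specialized to Lipschitz systems, to semialgebraic multifunctions and to
directionally differentiable mappings.

The following notation is used. In a metric space, $\ball{z}{r}$ is the closed
ball with centre $z$ and radius $r$, and $\dist{z}{S}$ is the distance from
$z$ to $S$, equal to $+\infty$ if $S$ is empty. The spaces $\R^n$ and their
products carry the Euclidean norm $|\cdot|$. The plane $\R^2$ is identified
with $\C$, and $\D$ is the closed unit disc. For $t\in\R$, one sets
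$t^\pm=\max\{\pm t,0\}$. The graph of a set-valued mapping $G$ is denoted by
$\grph G$, and the limiting subdifferential of a real function $\psi$ by
$\partial\psi$.


\section{Persistent hemiregularity and related notions}   \label{Sect:2}

The following properties are known (see \cite{CiFaKr19,DonRoc14,Uder17}).

\begin{definition}
A set-valued mapping $G:P\rightrightarrows Y$ between metric spaces is
called, at $(\bar p,\bar y)\in\grph G$:
\begin{itemize}

\item[(i)] {\it hemiregular} if, for some positive $\kappa$ and $r_0$,
$$
  \dist{\bar p}{G^{-1}(y)}\le\kappa d(y,\bar y),\quad\forall
  y\in\ball{\bar y}{r_0};
$$

\item[(ii)] {\it uniformly hemiregular}, with constant $\kappa>0$, if for
some $r_0>0$
$$
  \dist{\bar p}{G^{-1}(y)}\le\kappa d(y,z),\quad\forall
  z\in G(\bar p)\cap\ball{\bar y}{r_0},\ \forall y\in\ball{z}{r_0};
$$

\item[(iii)] {\it metrically regular} if, for some positive $\kappa$ and $r_0$,
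\begin{equation}    \label{in:mr}
  \dist{p}{G^{-1}(y)}\le\kappa\,\dist{y}{G(p)},\quad\forall
  p\in\ball{\bar p}{r_0},\ \forall y\in\ball{\bar y}{r_0}.
\end{equation}

\end{itemize}
\end{definition}

The question raised in Section \ref{Sect:1} concerns the next property.

\begin{definition}     \label{def:pers}
A mapping $G:\R^n\rightrightarrows\R^m$ is called {\it persistently
hemiregular} at $(\bar p,\bar y)\in\grph G$, with {\it rate} $a>0$ and
{\it radius} $r_0>0$, if for every $r\in(0,r_0]$ and every continuous
$g:\ball{\bar p}{r}\longrightarrow\R^m$ with $\sup|g|\le ar$, the inclusion
\begin{equation}     \label{inc:pert}
   \bar y\in G(p)+g(p)
\end{equation}
has a solution $p\in\ball{\bar p}{r}$.
\end{definition}

If only constant perturbations $g$ are admitted, one gets back hemiregularity.

\begin{lemma}     \label{lem:absorb}
Let $G$ be as in Definition \ref{def:pers}, and let $0\le\epsilon<a$ and
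$0\le\eta\le(a-\epsilon)r_0$. If $g$ is continuous and
$|g(p)|\le\epsilon|p-\bar p|+\eta$ on $\ball{\bar p}{r_0}$, then
$(\ref{inc:pert})$ has a solution with $|p-\bar p|\le\eta/(a-\epsilon)$.
In particular, if $g$ is continuous and $|g(p)|\le\epsilon|p-\bar p|$ near
$\bar p$, then $G+g$ is hemiregular at $(\bar p,\bar y)$.
\end{lemma}

\begin{proof}
If $\eta=0$, then $\bar p$ is a solution. Otherwise take
$r=\eta/(a-\epsilon)$, so that $|g|\le\epsilon r+\eta=ar$ on
$\ball{\bar p}{r}$. For the last assertion, decrease $r_0$ and apply the first
one to $g+\bar y-y$, with $\eta=|y-\bar y|$.
\end{proof}

Persistent hemiregularity is exactly the condition on the unperturbed problem
under which an implicit multifunction theorem holds for all continuous
parameterizations.

\begin{proposition}
For $G:\R^n\rightrightarrows\R^m$ and $(\bar p,\bar y)\in\grph G$, the
following assertions are equivalent:
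\begin{itemize}

\item[(i)] $G$ is persistently hemiregular at $(\bar p,\bar y)$;

\item[(ii)] whenever $X$ is a metric space, $\bar x\in X$, and
$g:\R^n\times X\longrightarrow\R^m$ is continuous and satisfies
$|g(p,x)|\le d(x,\bar x)$, the mapping
$$
  \Sol(p)=\{x\in X:\ \bar y\in G(p)+g(p,x)\}
$$
is hemiregular at $(\bar p,\bar x)$.

\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{lem:absorb} shows that (i) implies (ii). For the converse, let $X$
be the space of bounded continuous mappings from $\R^n$ to $\R^m$, with the
supremum norm. Take $\bar x=0$ and $g(p,x)=x(p)$, and let $\kappa$ be a
hemiregularity constant of $\Sol$. A continuous mapping on $\ball{\bar p}{r}$,
bounded by $r/(2\kappa)$, extends to some $x\in X$ with the same bound. If $r$
is small, then $\dist{\bar p}{\Sol^{-1}(x)}\le r/2$. Hence (i) holds with
$a=1/(2\kappa)$.
\end{proof}

Metric regularity will be used in the form of hemiregularity at all nearby
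points, with a common constant. Let $Z$ be a metric space and $c>0$. A mapping
$h:Z\longrightarrow\R^m$ is called {\it $c$-open at $z$} if, for every $y$
close enough to $h(z)$, there is $z'\in Z$ such that
$$
   h(z')=y \qquad\hbox{and}\qquad c\,d(z,z')\le|y-h(z)|.
$$
The next lemma is a variant of the path lifting property in \cite{BJLPS99}.

\begin{lemma}    \label{lem:lift}
Let $h:Z\longrightarrow\R^m$ be continuous, and $c$-open at every point of a
compact ball $\ball{\bar z}{r}$. Let $\gamma:[0,T]\longrightarrow\R^m$ be
$1$-Lipschitz, and let $z_0$ satisfy
$$
   h(z_0)=\gamma(0),\qquad c\,d(\bar z,z_0)+T<cr.
$$
Then there is a $(1/c)$-Lipschitz path
$\sigma:[0,T]\longrightarrow\ball{\bar z}{r}$ with $\sigma(0)=z_0$ and
$h\circ\sigma=\gamma$.
\end{lemma}

\begin{proof}
Let $0\le t<t'\le T$, and let $z$ satisfy $h(z)=\gamma(t)$ and
$c\,d(z_0,z)\le t$. Consider the set of those $\tau\in[t,t']$ for which there
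is $w$ with $h(w)=\gamma(\tau)$ and $c\,d(z,w)\le\tau-t$. All such points $w$
lie in $\ball{\bar z}{r}$, so this set is closed by compactness. It contains
$t$, and its maximum must be $t'$, because $h$ is $c$-open at the
corresponding point $w$.

Applying this fact to consecutive points of the grid
$\{iT2^{-k}:\ 0\le i\le 2^k\}$, one gets a $(1/c)$-Lipschitz lift of $\gamma$
on that grid, starting from $z_0$. As $k\to\infty$, a diagonal subsequence of
these lifts converges at all grid points. The limit extends by continuity to
the required path.
\end{proof}

\begin{remark}    \label{rem:copen}
A continuous mapping $h:\R^n\longrightarrow\R^m$ is metrically regular at
$(\bar p,h(\bar p))$ iff, for some $c>0$, it is $c$-open at every point near
$\bar p$. Necessity is immediate from $(\ref{in:mr})$. For sufficiency, lift
the segment from $h(p)$ to $y$, starting from $p$.
\end{remark}

\begin{example}     \label{ex:Q}
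(A metrically regular mapping which is not persistently hemiregular)
Define $H=(H_1,H_2):\C^2\longrightarrow\C\times\R$ by $H(0,0)=0$ and
$$
   H(z,w)=\left(\frac{zw}{\max\{|z|,|w|\}},\ |w|-|z|\right).
$$
This is a positively homogeneous version of the Hopf mapping. One has
\begin{equation}    \label{eq:moduli}
   |z|=|H_1|+H_2^-,\qquad |w|=|H_1|+H_2^+,
\end{equation}
so $H$ vanishes only at the origin. Differentiating $zw/|w|$ where
$|z|\le|w|$, and $zw/|z|$ where $|w|\le|z|$, one sees that $H_1$ is
$1$-Lipschitz for the norm $\|(z,w)\|=|z|+|w|$. The same is true of $H_2$.

For $p=(z,\xi,\eta)\in\C\times\R\times\R=\R^4$ and $\epsilon\in\R$, set
$$
   \Phi(p)=(z,\ |\xi|-|\eta|-|z|+i\eta),\qquad
   Q_\epsilon(p)=H\bigl(\Phi(p)+(0,\epsilon)\bigr),\qquad Q=Q_0.
$$
The mapping $Q:\R^4\longrightarrow\R^3$ is Lipschitz, semialgebraic and
positively homogeneous. The equation $Q_\epsilon(p)=0$ means that $z=0$,
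$\eta=0$ and $|\xi|+\epsilon=0$. Thus $Q^{-1}(0)=\{0\}$ and
\begin{equation}    \label{eq:nozero}
   \sup|Q_\epsilon-Q|\le 2\epsilon,\qquad
   Q_\epsilon^{-1}(0)=\varnothing,\qquad\forall\epsilon>0.
\end{equation}
In particular, $Q$ is not persistently hemiregular at $(0,0)$.

Nevertheless, $Q$ satisfies $(\ref{in:mr})$ for all $p$ and $y$. To see this,
put
$$
   \psi(z,w)={\rm Re}\,w+|{\rm Im}\,w|+|z|,\qquad W=\{\psi\ge0\}.
$$
As $\psi(\Phi(p))=|\xi|$, the mapping $\Phi$ is a bi-Lipschitz homeomorphism
from each of the half-spaces $\{\xi\ge0\}$ and $\{\xi\le0\}$ onto $W$. It is
therefore enough to prove the following claim. Given $u=(z,w)\in W$ and
$(\zeta,t)\in\C\times\R$, there is $u'\in W$ with
$$
   H(u')=(\zeta,t),\qquad \|u'-u\|\le 11d,\qquad\hbox{where }
   d=|\zeta-H_1(u)|+|t-H_2(u)|.
$$

Set $\alpha=|\zeta|+t^-$ and $\beta=|\zeta|+t^+$. By $(\ref{eq:moduli})$,
moving $z$ and $w$ radially, each by at most $d$, one reaches points $z_1$
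and $w_0$ of moduli $\alpha$ and $\beta$. Then $\psi(z_1,w_0)\ge-3d$. If
$\psi(z_1,w_0)\ge0$, put $w_1=w_0$. Otherwise $w_0=\beta e^{\pm i\theta}$ with
$3\pi/4<\theta\le\pi$. As $\theta$ decreases to $3\pi/4$, the value
$\psi=\beta(\cos\theta+\sin\theta)+\alpha$ increases at rate at least $\beta$
and ends at $\alpha\ge0$. So there is $w_1$ with $|w_1|=\beta$,
$|w_1-w_0|\le3d$ and $\psi(z_1,w_1)=0$.

In both cases $u_1=(z_1,w_1)$ belongs to $W$ and $\|u_1-u\|\le5d$. Moreover,
$H(u_1)=(\zeta_1,t)$, with $|\zeta_1|=|\zeta|$ and $|\zeta_1-\zeta|\le6d$. If
$\zeta=0$, take $u'=u_1$. If not, multiply by $\zeta/\zeta_1$ a coordinate of
$u_1$ of least modulus. This modulus is $|\zeta|$, so the point moves by
$|\zeta-\zeta_1|\le6d$, and its image becomes $(\zeta,t)$. The point stays in
$W$, because $W$ is invariant under rotations of $z$ and contains
$\{|w|\le|z|\}$. The claim is proved.

For any $n>m\ge3$, the mapping $(p,u,v)\mapsto(Q(p),u)$, defined on
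$\R^4\times\R^{m-3}\times\R^{n-m-1}$, is likewise metrically regular
everywhere. It fails to be persistently hemiregular at every point of its
graph lying over $\{0\}\times\R^{m-3}$.
\end{example}

\begin{remark}    \label{rem:PL}
The example can be made piecewise linear. The Hopf fibration can be
triangulated (see \cite{MadSar00}). Realize it as a piecewise linear mapping
between the boundaries of two simplices centred at the origin, and extend it
by positive homogeneity. This gives an open piecewise linear mapping
$H:\R^4\longrightarrow\R^3$ with $H^{-1}(0)=\{0\}$. Take an open cone on which
$H$ coincides with a linear mapping $\Lambda$, which is necessarily onto.
Choose independent linear forms $\ell_1,\dots,\ell_4$, none of them vanishing
on the line $\ker\Lambda$, such that $\{\ell_1\le0,\dots,\ell_4\le0\}$ lies in
that cone, apart from the origin. Put $W=\bigcup_i\{\ell_i\ge0\}$.

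The restriction of $H$ to $W\backslash\{0\}$ is open, because $\Lambda$ is
open on each half-space $\{\ell_i\ge0\}$. Its image is open and closed in
$\R^3\backslash\{0\}$, so $H(W)=\R^3$ and $H|_W$ is open at the origin too.
Pick $e$ with $\ell_i(e)>0$ for all $i$. For $w\in e^\perp$ and $\xi\in\R$, set
$$
   b(w)=\min_i\frac{-\ell_i(w)}{\ell_i(e)},\qquad
   Q_\epsilon(w,\xi)=H\bigl(w+(b(w)+|\xi|+\epsilon)e\bigr).
$$
Since $W=\{w+se:\ s\ge b(w)\}$, the piecewise linear mapping $Q_0$ is open.
Near any point it agrees, up to translations, with one of finitely many
positively homogeneous open mappings. Hence it is $c$-open everywhere for one
$c>0$, and so it is metrically regular. As before, $Q_\epsilon$ has no zero
for $\epsilon>0$, and $\sup|Q_\epsilon-Q_0|=O(\epsilon)$.
\end{remark}

The perturbations in $(\ref{eq:nozero})$ do not vanish at the reference point.
The next example shows that, with three equations, even the last conclusion
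of Lemma \ref{lem:absorb} can fail.

\begin{example}     \label{ex:calm}
(Loss of hemiregularity under a perturbation with zero derivative)
There are Lipschitz mappings $f,g:\R^7\longrightarrow\R^3$, vanishing at $0$,
such that $f$ is metrically regular at $(0,0)$ and $g(u)=o(|u|)$, while $f+g$
is not hemiregular at $(0,0)$.

Fix $0<c\le1\le L$ such that the mapping $Q$ of Example \ref{ex:Q} is
$L$-Lipschitz and satisfies $(\ref{in:mr})$ globally with $\kappa=1/c$. Put
$M_k=k+4L/c$ for $k\ge1$. Choose a decreasing sequence $\tau_k\to-\infty$ such
that the intervals $[\tau_k-5M_k,\tau_k+5M_k]$ are pairwise disjoint. For
nonzero $u=(p,q)\in\R^4\times\R^3$, define
$$
   s_k(u)=\frac{\bigl|\log|u|-\tau_k\bigr|}{M_k},\qquad
   \chi_{k,i}(u)=\min\{1,(i-s_k(u))^+\}.
$$
The function $\chi_{k,i}$ equals $1$ where $s_k\le i-1$ and vanishes where
$s_k\ge i$. Its Lipschitz modulus at $u$ is at most $1/(M_k|u|)$. Fix a unit
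vector $p_0\in\R^4$, and put
$$
  p_k=e^{\tau_k}p_0,\quad y_k=-Q(p_k),\quad f_k(p)=Q(p+p_k)+y_k,\quad
  \epsilon_k=e^{\tau_k-3M_k}.
$$
Define $f(0)=g(0)=0$ and
\begin{align*}
  f(u)&=q+\sum_k\bigl[\chi_{k,5}(u)f_k(p)-\chi_{k,3}(u)q\bigr],\\
  g(u)&=\sum_k\chi_{k,2}(u)\bigl[Q_{\epsilon_k}(p+p_k)-Q(p+p_k)\bigr].
\end{align*}
Near each $u\ne0$, at most one index $k$ contributes. One has
$|f_k(p)|\le L|u|$, and $\epsilon_k\le e^{-M_k}|u|$ where $s_k\le2$. It follows
that $f$ and $g$ are Lipschitz and that $g(u)=o(|u|)$.

To check the regularity of $f$, let first $u\ne0$. If $s_k(u)<4$ for some $k$,
then $f=f_k(p)+(1-\chi_{k,3})q$ near $u$. For fixed $q$, the second term has
Lipschitz modulus at most $c/4$ with respect to $p$. In the opposite case,
$f=q+\sum_k\chi_{k,5}f_k(p)$ near $u$. For fixed $p$, the sum has Lipschitz
modulus at most $c/4$ with respect to $q$. In either case the
Lyusternik--Graves theorem, applied in the relevant variable, shows that $f$
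is $(c/2)$-open at $u$.

Now let $y\ne0$. Choose $t\in(0,1)$ such that $u_0=(0,ty)$ satisfies
$s_k(u_0)\ge5$ for all $k$, whence $f(u_0)=ty$. Let $u_*$ minimize
$|f(u)-y|+(c/4)|u-u_0|$ over $\R^7$. The minimum is at most $(1-t)|y|$, so
$u_*\ne0$ and $|u_*|\le4|y|/c$. As $f$ is $(c/2)$-open at $u_*$, minimality
forces $f(u_*)=y$. Thus $f$ is $(c/4)$-open at every point, the origin
included, and it is metrically regular by Remark \ref{rem:copen}.

Finally, where $s_k\le1$ one has
$(f+g)(u)=Q_{\epsilon_k}(p+p_k)+y_k\ne y_k$. If $|u|\le e^{\tau_k-M_k}$ and $k$
is large, then $|(f+g)(u)|<|y_k|$, because $f+g$ is Lipschitz and
$|y_k|=e^{\tau_k}|Q(p_0)|$. Therefore, for large $k$,
$$
   \dist{0}{(f+g)^{-1}(y_k)}\ge e^{\tau_k+M_k}
   =\frac{e^{M_k}}{|Q(p_0)|}\,|y_k|,
$$
which rules out hemiregularity.
\end{example}


\section{Persistent hemiregularity and constrained optimization}
\label{Sect:3}

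From now on, $K$ denotes the cone $\{0\}\times\R^j_+$ in $\R^m\times\R^j$, so
that an inclusion $0\in f+K$ stands for $m$ equations and $j$ inequalities.
Given a metric space $X$, a function $\varphi:X\longrightarrow\R$ and a mapping
$f:\R^n\times X\longrightarrow\R^m\times\R^j$, continuous in its first
variable, consider the problems
$$
   \min\varphi(x)\quad\hbox{subject to}\quad
   x\in\Sol(p)=\{x\in X:\ 0\in f(p,x)+K\}.   \leqno ({\mathcal P}_p)
$$
Problem $({\mathcal P}_{\bar p})$ is called {\it calm} at
$\bar x\in\Sol(\bar p)$, with constant $\nu>0$, if
$$
  \varphi(x)\ge\varphi(\bar x)-\nu|p-\bar p|
$$
for all $(p,x)\in\grph\Sol$ near $(\bar p,\bar x)$ (see \cite{Clar83,Uder17}).
The second assertion below is the passage from calmness to exactness made in
\cite[Theorem 3.3]{Uder17}.

\begin{proposition}    \label{pro:pen}
Let $\bar x\in\Sol(\bar p)$, $0\le\epsilon<a$, $\ell>0$ and $r_0>0$. Suppose
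that for each $z\in\Sol(\bar p)\cap\ball{\bar x}{r_0}$ there is a continuous
mapping $A_z$ such that:
\begin{itemize}

\item[(i)] $A_z+K$ is persistently hemiregular at $(\bar p,0)$, with rate $a$
and radius $r_0$;

\item[(ii)] for all $p\in\ball{\bar p}{r_0}$ and $x\in\ball{z}{r_0}$,
\begin{equation}    \label{in:model}
   |f(p,x)-A_z(p)|\le\epsilon|p-\bar p|+\ell\,d(x,z).
\end{equation}

\end{itemize}
Then $\Sol$ is uniformly hemiregular at $(\bar p,\bar x)$, with constant
$\ell/(a-\epsilon)$. If, in addition, $({\mathcal P}_{\bar p})$ is calm at
$\bar x$ with constant $\nu$, then $\bar x$ is a local minimizer of
$\varphi+l\,\dist{\cdot}{\Sol(\bar p)}$ for every $l\ge\nu\ell/(a-\epsilon)$.
\end{proposition}

\begin{proof}
Let $z$ be as above and $d(x,z)\le r_0\min\{1,(a-\epsilon)/\ell\}$. Lemma
\ref{lem:absorb}, applied to $g=f(\cdot,x)-A_z$, gives $p\in\Sol^{-1}(x)$ with
$|p-\bar p|\le\ell\,d(x,z)/(a-\epsilon)$. This proves the first assertion. If
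$x$ is close to $\bar x$, the estimate applies to every $z\in\Sol(\bar p)$ with
$d(x,z)\le d(x,\bar x)$, and calmness yields
$\varphi(x)+l\,d(x,z)\ge\varphi(\bar x)$. It remains to take the infimum over
such $z$.
\end{proof}

The second application concerns the linearization of constraints, with $p$ now
playing the role of the decision variable. A mapping $f$ is called here
{\it B-differentiable} at $\bar p$ if it is continuous near $\bar p$ and there
is a Lipschitz, positively homogeneous mapping $f'$ such that
$$
   f(\bar p+d)=f(\bar p)+f'(d)+o(|d|).
$$
Every locally Lipschitz mapping between Euclidean spaces which is
directionally differentiable at $\bar p$ has this property.

\begin{proposition}    \label{pro:tangent}
Let $f:\R^n\longrightarrow\R^m\times\R^j$ be B-differentiable at $\bar p$, with
$f(\bar p)=0$, and let $0\in f'(d)+K$. If $f'+K$ is persistently hemiregular at
$(d,0)$, then the inclusion $0\in f(p)+K$ has solutions of the form
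$p=\bar p+td+o(t)$, as $t\to0^+$.
\end{proposition}

\begin{proof}
The mappings $g_t(u)=t^{-1}f(\bar p+tu)-f'(u)$ are continuous on
$\ball{d}{r_0}$ for small $t$, and tend to $0$ uniformly there. By Lemma
\ref{lem:absorb}, there are $u_t\to d$ with $0\in f'(u_t)+g_t(u_t)+K$. Since
$K$ is a cone, $p=\bar p+tu_t$ is a solution.
\end{proof}

In general, metric regularity cannot replace persistent hemiregularity in
either proposition.

\begin{example}    \label{ex:opt}
Let $X=\R$, $m=3$, $j=0$, and $f(p,x)=Q_x(p)$, with $\bar p=0$ and $\bar x=0$.
Then $\Sol(0)=\{0\}$, and $(\ref{in:model})$ holds for the metrically regular
mapping $A_0=Q$, with $\epsilon=0$ and $\ell=2$. By $(\ref{eq:nozero})$, one has
$\Sol(p)\subseteq(-\infty,0]$ for every $p$, so $\Sol$ is not hemiregular. The
problem with objective $\varphi(x)=-\sqrt{x^+}$ is calm at $0$, but no function
$\varphi(x)+l|x|$ has a local minimum there.

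Next, consider in $\R^4\times\R$ the problem
\begin{equation}    \label{eq:badprob}
   \min t\quad\hbox{subject to}\quad Q_{t^2}(p)=0.
\end{equation}
Its only feasible point is the origin. The B-derivative of the constraint
mapping at that point is $(p,t)\mapsto Q(p)$. It is metrically regular
everywhere and vanishes on the whole $t$-axis, although the feasible region
has no nonzero tangent vector.
\end{example}


\section{A Lyusternik--Graves theorem for hemiregularity}
\label{Sect:4}

All the positive results rest on the following theorem. The mapping in it is
split into two parts. The first one is required to be solvable in a continuous
way, whereas no such requirement is made on the second one, which is
two-dimensional. The case $k=0$ is allowed, and then hypothesis (iv) holds
trivially.

\begin{theorem}     \label{thm:metric}
Let $Z$ be a metric space, and let
$h=(h_1,h_2):Z\longrightarrow\R^k\times\C$ be $L$-Lipschitz, with
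$h(\bar z)=0$. Given $r>0$, $0<c\le L$, $\lambda\ge1/L$ and an integer $N\ge1$,
set
$$
   B=\ball{\bar z}{r},\qquad y_*=(0,cr/2)\in\R^k\times\C,\qquad
   \rho=\frac{cr}{32N\lambda L}.
$$
Suppose that:
\begin{itemize}

\item[(i)] $B$ is compact and $h$ is $c$-open at every point of $B$;

\item[(ii)] every closed path in $B$ is contractible in $B$;

\item[(iii)] among any $N+1$ points of $B\cap h^{-1}(y_*)$, two can be joined
by a path in $B$ along which $|h-y_*|\le cr/(8\lambda L)$;

\item[(iv)] for every $\epsilon>0$ there is a continuous mapping
$T:B\times\{s\in\R^k:\ |s|\le\rho\}\longrightarrow Z$ such that
$$
   |h_1(T(z,s))-s|\le\epsilon,\qquad
   d(T(z,s),z)\le\lambda|s-h_1(z)|+\epsilon.
$$

\end{itemize}
Then, for every continuous
$g:\ball{\bar z}{3\lambda Lr}\longrightarrow\R^k\times\C$ with $\sup|g|<\rho$,
the mapping $h+g$ has a zero.
\end{theorem}

\begin{proof}
Put $\delta=cr/(16N)$, so that
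$$
   \lambda L\rho=\delta/2,\qquad\rho\le\delta/2,\qquad\lambda\rho\le r/32.
$$

The first step is to construct a closed path along which $h_2$ winds around
the origin. Consider the path in $\{0\}\times\C$ which goes from $0$ to
$\delta$ along the real axis, and then runs $N$ times counterclockwise along
the circle of radius $\delta$ centred at $0$. Its length $\delta+2\pi N\delta$
is less than $cr$. By Lemma \ref{lem:lift}, it has a lift in $B$ starting from
$\bar z$. For $i=0,\dots,N$, let $z_i$ be the point of the lift reached after
the initial segment and $i$ full turns. Then
$$
   h(z_i)=(0,\delta),\qquad c\,d(\bar z,z_i)\le\delta+2\pi N\delta.
$$
Since
$$
   (\delta+2\pi N\delta)+\left(\frac{cr}{2}-\delta\right)
   =\left(\frac{\pi}{8}+\frac12\right)cr<cr,
$$
the segment from $(0,\delta)$ to $y_*$ has a lift in $B$ starting from $z_i$.
Call $w_i$ its final point. By hypothesis (iii), for some $i<i'$ the points
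$w_i$ and $w_{i'}$ are joined by a path in $B$ along which
$|h-y_*|\le cr/(8\lambda L)$. This path is constant if the two points coincide.

Let $\omega:\partial\D\longrightarrow B$ be the closed path which visits
$z_i$, $z_{i'}$, $w_{i'}$, $w_i$ and again $z_i$, following the paths just
described. On its first part, $h_2\circ\omega$ makes $i'-i$ turns around the
origin. On the other three it stays in the open right half-plane. Hence the
winding number of $h_2\circ\omega$ is $i'-i\ne0$. Furthermore,
\begin{equation}    \label{in:loop}
   |h_2(\omega(\zeta))|\ge\delta+\lambda L|h_1(\omega(\zeta))|,
   \quad\forall\zeta\in\partial\D.
\end{equation}
Indeed, on the lifted parts one has $h_1=0$ and $|h_2|\ge\delta$. Between
$w_{i'}$ and $w_i$ one has $\lambda L|h_1|\le cr/8$ and $|h_2|\ge3cr/8$, while
$\delta\le cr/16$.

The second step is a degree argument. By hypothesis (ii), $\omega$ extends to
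a continuous mapping from $\D$ to $B$, still denoted by $\omega$. Choose
$\epsilon\in(0,r/2]$ with $\sup|g|+(1+L)\epsilon<\rho$, and take $T$ as in (iv).
On the set $\Omega=\{s\in\R^k:\ |s|\le\rho\}\times\D$, define
$P(s,\zeta)=T(\omega(\zeta),s)$. One has
$$
   d(P(s,\zeta),\bar z)\le r+\lambda(\rho+Lr)+\epsilon\le3\lambda Lr,
$$
so $\Psi=(h+g)\circ P$ is well defined and continuous on $\Omega$. Its first
component satisfies
$$
   |\Psi_1(s,\zeta)-s|\le\epsilon+\sup|g|<\rho.
$$
For $\zeta\in\partial\D$, on account of $(\ref{in:loop})$, its second component
satisfies
\begin{align*}
   |\Psi_2(s,\zeta)-h_2(\omega(\zeta))|
   &\le\lambda L\rho+\lambda L|h_1(\omega(\zeta))|+L\epsilon+\sup|g|\\
   &<\delta+\lambda L|h_1(\omega(\zeta))|\le|h_2(\omega(\zeta))|.
\end{align*}
Consequently, the linear homotopy between $\Psi$ and the product mapping
$(s,\zeta)\mapsto(s,h_2(\omega(\zeta)))$ has no zero on $\partial\Omega$. The
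Brouwer degree of the product mapping at $0$ equals $i'-i\ne0$. Therefore
$\Psi$ has a zero in $\Omega$, whose image under $P$ is a zero of $h+g$.
\end{proof}

\begin{remark}    \label{rem:pack}
If $Z=\R^n$, then $B$ is compact and convex, and hypothesis (iii) holds with
$$
   N=\left\lfloor\left(1+\frac{16\lambda L^2}{c}\right)^n\right\rfloor.
$$
Indeed, a comparison of volumes shows that, among $N+1$ points of $B$, two are
at distance at most $cr/(8\lambda L^2)$. The segment joining them has the
required property.
\end{remark}

A Lipschitz mapping into $\R^k$ is said to satisfy {\it Clarke's rank
condition} at $\bar p$ if every matrix in its generalized Jacobian at $\bar p$
has rank $k$. The generalized Jacobian is compact, convex and upper
semicontinuous (see \cite[Section 2.6]{Clar83}). Hence, under this condition,
the following holds for all large $\kappa$ and small $r_0$:
\begin{equation}    \label{eq:rank}
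\begin{array}{c}
  \hbox{the derivatives at almost all points of $\ball{\bar p}{r_0}$ lie in a
  closed}\\
  \hbox{convex set of matrices with right inverses of norm at most $\kappa$.}
\end{array}
\end{equation}
The main result can now be stated.

\begin{theorem}     \label{thm:main}
Let $A=(A_E,A_I):\R^n\longrightarrow\R^m\times\R^j$ be $L$-Lipschitz, let
$G=A+K$, and let $0\in G(\bar p)$. Suppose that:
\begin{itemize}

\item[(i)] $G$ is metrically regular at $(\bar p,0)$;

\item[(ii)] either $m\le2$, or a mapping $A_1$ formed by $m-2$ components of
$A_E$ satisfies Clarke's rank condition at $\bar p$.

\end{itemize}
Then $G$ is persistently hemiregular at $(\bar p,0)$. More precisely, let
$\kappa\ge1/L$ and $r_0>0$ be such that $(\ref{in:mr})$ holds and, if $m>2$,
$A_1$ satisfies $(\ref{eq:rank})$. Then one can take the radius
$r_0\min\{1,2\kappa\}$ and the rate
\begin{equation}    \label{eq:rate}
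   a=\frac{1}{400\sqrt{j+1}\,\kappa^4L^3(1+16\kappa^2L^2)^n}.
\end{equation}
In particular, $G+g$ is hemiregular at $(\bar p,0)$ whenever $g$ is continuous
and $|g(p)|\le\epsilon|p-\bar p|$ near $\bar p$, for some $\epsilon<a$.
\end{theorem}

\begin{proof}
Let $0<r\le r_0\min\{1,2\kappa\}$, and let $g=(g_E,g_I)$ be continuous on
$\ball{\bar p}{r}$, with $\sup|g|\le ar$. Set
$$
   c=\frac1\kappa,\qquad \tau=\frac{r}{2\kappa\sqrt{j+1}},\qquad
   r'=\frac{\tau}{2L}\le\frac r4.
$$

The inequalities are dealt with first. The vector
$y=(0,-\tau(1,\dots,1))\in\R^m\times\R^j$ has norm at most
$r/(2\kappa)\le r_0$. By $(\ref{in:mr})$, there is $p'\in\ball{\bar p}{r/2}$
such that $A_E(p')=0$ and all components of $A_I(p')$ are at most $-\tau$. On
the ball $B'=\ball{p'}{r'}\subseteq\ball{\bar p}{3r/4}$, all components of $A_I$
are then at most $-\tau/2$. Since $ar\le\tau/2$, the inequalities
$A_I+g_I\le0$ hold throughout $B'$. It remains to find a zero of $A_E+g_E$
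in $B'$.

For $p\in B'$ one has $(A_E(p),0)\in G(p)$ and $|A_E(p)|\le\tau/2<r_0$. So
inequality $(\ref{in:mr})$, applied to $y=(y_E,0)$ with $y_E$ near $A_E(p)$,
shows that $A_E$ is $c$-open at every point of $B'$.

If $m=0$, there is nothing to prove. If $m=1$, Lemma \ref{lem:lift} shows that
$A_E$ takes both values $\pm cr'/2$ on $B'$. As $ar<cr'/2$, the function
$A_E+g_E$ changes sign on $B'$, and hence it has a zero there.

Let $m\ge2$. Theorem \ref{thm:metric} will be applied with $Z=\R^n$,
$\bar z=p'$, $h=A_E$, $h_1=A_1$ (absent if $m=2$), $\lambda=\kappa$, and with
the radius $r''=r'/(3\kappa L)$ in place of $r$. By Remark \ref{rem:pack}, its
hypotheses (i)--(iii) hold with $N=\lfloor(1+16\kappa^2L^2)^n\rfloor$. The
corresponding value of $\rho$ is
$$
   \rho=\frac{r''}{32N\kappa^2L}=\frac{r}{384\sqrt{j+1}\,N\kappa^4L^3}>ar.
$$

To verify hypothesis (iv) for $m>2$, let $\tilde A$ be the convolution of $A_1$
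with a smooth probability density supported in $\ball{0}{\eta}$, where
$\eta>0$ is small. Then $|\tilde A-A_1|\le L\eta$. On $B'$, the derivative
${\rm D}\tilde A$ lies in the convex set appearing in $(\ref{eq:rank})$. Its
right inverse of least norm,
$$
   J={\rm D}\tilde A^\top({\rm D}\tilde A\,{\rm D}\tilde A^\top)^{-1},
$$
is therefore smooth there and has norm at most $\kappa$. For
$z\in\ball{p'}{r''}$ and $|s|\le\rho$, consider the Cauchy problem
$$
   \dot u=J(u)\bigl(s-\tilde A(z)\bigr),\qquad u(0)=z.
$$
As long as $u$ lies in $B'$, its speed is at most
$\kappa(\rho+Lr''+L\eta)$. For small $\eta$ this is less than $r'-r''$, so the
solution exists on $[0,1]$ and stays in $B'$. The mapping $T(z,s)=u(1)$ is
continuous. Since $\tilde A\circ u$ has constant derivative $s-\tilde A(z)$,
one has $\tilde A(T(z,s))=s$. It follows that
$$
   |A_1(T(z,s))-s|\le L\eta,\qquad
   |T(z,s)-z|\le\kappa|s-A_1(z)|+\kappa L\eta.
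$$
This gives (iv), because $\eta$ can be taken arbitrarily small.

Theorem \ref{thm:metric} now provides a zero of $A_E+g_E$ in
$\ball{p'}{3\kappa Lr''}=B'$. The last assertion follows from Lemma
\ref{lem:absorb}.
\end{proof}

\begin{remark}    \label{rem:smooth}
Hypothesis (ii) follows from (i) if all but at most two components of $A_E$ are
continuously differentiable near $\bar p$. Indeed, let $A_1$ consist of $m-2$
smooth components. By (i) it is hemiregular at $(\bar p,0)$, so its derivative
at $\bar p$ is onto. Examples \ref{ex:Q} and \ref{ex:calm} show that both
conclusions of the theorem fail if three equations are left unrestricted. No
optimality is claimed for the constant $(\ref{eq:rate})$.
\end{remark}

The first consequence is the implicit multifunction theorem asked for in
Section \ref{Sect:1}.

\begin{corollary}    \label{cor:imt}
With reference to the problems $({\mathcal P}_p)$, let $\bar x\in\Sol(\bar p)$.
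Suppose that there are positive $L$, $\ell$, $r_0$ and $\kappa\ge1/L$ such
that, for every $z\in\Sol(\bar p)\cap\ball{\bar x}{r_0}$:
\begin{itemize}

\item[(i)] $f(\cdot,z)$ is $L$-Lipschitz, and $G=f(\cdot,z)+K$ satisfies
$(\ref{in:mr})$ with $\bar y=0$;

\item[(ii)] either $m\le2$, or some $m-2$ of the first $m$ components of
$f(\cdot,z)$ form a mapping satisfying $(\ref{eq:rank})$;

\item[(iii)] $|f(p,x)-f(p,z)|\le\ell\,d(x,z)$ for all $p\in\ball{\bar p}{r_0}$
and $x\in\ball{z}{r_0}$.

\end{itemize}
Then $\Sol$ is uniformly hemiregular at $(\bar p,\bar x)$ with constant
$\ell/a$, where $a$ is given by $(\ref{eq:rate})$. If $({\mathcal P}_{\bar p})$
is calm at $\bar x$ with constant $\nu$, then $\bar x$ is a local minimizer of
$\varphi+l\,\dist{\cdot}{\Sol(\bar p)}$ for every $l\ge\nu\ell/a$.
\end{corollary}

\begin{proof}
The rate and the radius given by Theorem \ref{thm:main} for $A_z=f(\cdot,z)$ do
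not depend on $z$. So Proposition \ref{pro:pen} applies with $\epsilon=0$.
\end{proof}

In \cite[Theorem 4.3]{Uder17} the slope condition is used for the mappings
$f(\cdot,x)$ with $x\notin\Sol(\bar p)$. In Corollary \ref{cor:imt} these
mappings need only be continuous and satisfy (iii). The first part of Example
\ref{ex:opt} shows that such a weakening is impossible with three nonsmooth
equations.

The second consequence is a nonsmooth form of Lyusternik's tangent cone theorem
and of the multiplier rule. Inactive inequalities are omitted from the
statement, as they play no role locally.

\begin{corollary}    \label{cor:mult}
Let $\varphi:\R^n\longrightarrow\R$ and
$f=(h,b):\R^n\longrightarrow\R^m\times\R^j$ be B-differentiable at $\bar p$,
with $f(\bar p)=0$. Suppose that all but at most two components of $h$ are
Fr\'echet differentiable at $\bar p$, and put
$S=\{p:\ h(p)=0,\ b(p)\le0\}$.
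\begin{itemize}

\item[(i)] If $f'+K$ is metrically regular at $(0,0)$, then the contingent cone
to $S$ at $\bar p$ is $\{d:\ h'(d)=0,\ b'(d)\le0\}$.

\item[(ii)] If $\bar p$ is a local minimizer of $\varphi$ on $S$, then there is
a nonzero $(\mu_0,\lambda,\mu)\in\R_+\times\R^m\times\R^j_+$ such that
\begin{equation}    \label{inc:FJ}
   0\in\partial\bigl(\mu_0\varphi'+\langle\lambda,h'\rangle
   +\langle\mu,b'\rangle\bigr)(0).
\end{equation}

\end{itemize}
\end{corollary}

\begin{proof}
(i) Every contingent vector satisfies the linearized constraints, by
B-differentiability. Conversely, let $0\in f'(d)+K$. By positive homogeneity,
$f'+K$ is metrically regular at $(d,0)$. All but at most two components of $h'$
are linear. Thus Theorem \ref{thm:main} and Remark \ref{rem:smooth} allow one
to apply Proposition \ref{pro:tangent}.

(ii) Put $A=(h',b',\varphi')$ and $\tilde K=K\times\R_+$. If there is no
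multiplier as stated, then $A+\tilde K$ is metrically regular at $(0,0)$, by
the coderivative criterion (see \cite[Theorem 9.43 and Example 9.44]{RocWet98}).
The mapping
$$
   F(d)=\bigl(h(\bar p+d),\ b(\bar p+d),\
   \varphi(\bar p+d)-\varphi(\bar p)\bigr)
$$
differs from $A$ by a continuous term which is $o(|d|)$. By Theorem
\ref{thm:main} and Remark \ref{rem:smooth}, $F+\tilde K$ is hemiregular at
$(0,0)$. Hence the inclusion $(0,0,-t)\in F(d)+\tilde K$ has a solution
$d=O(t)$ as $t\to0^+$. This contradicts the local optimality of $\bar p$.
\end{proof}

Condition $(\ref{inc:FJ})$ involves only the directional derivatives of the
data at $\bar p$. For differentiable data it reduces to the rule in
\cite{Halk74}. Ioffe \cite{Ioff93} obtained a rule with small convex
subdifferentials, valid for any number of Lipschitz equations. Corollary
\ref{cor:mult} shows that convexification is unnecessary with two nonsmooth
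equations. With three, both of its assertions fail for problem
$(\ref{eq:badprob})$. For (i) this was seen in Example \ref{ex:opt}. As for
(ii), condition $(\ref{inc:FJ})$ becomes $\mu_0=0$ and
$0\in\partial\langle\lambda,Q\rangle(0)$. The latter inclusion forces
$\lambda=0$, by the coderivative criterion and the metric regularity of $Q$.

The next specialization of Theorem \ref{thm:metric} concerns general
semialgebraic inclusions, with no Lipschitz assumption and no restriction on
the dimensions.

\begin{theorem}    \label{thm:tame}
Let $G:\R^n\rightrightarrows\R^m$ have a closed semialgebraic graph. There is a
semialgebraic set $\Sigma\subseteq\R^m$ of dimension at most $m-3$ (empty if
$m\le2$) with the following property. If $\bar y\notin\Sigma$ and $G$ is
metrically regular at $(\bar p,\bar y)$, then $G$ is persistently hemiregular
at $(\bar p,\bar y)$.
\end{theorem}

\begin{proof}
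Let $Z=\grph G$ and $\pi(p,y)=y$. Take a finite semialgebraic stratification of
$Z$ satisfying Verdier's condition (w) (see \cite{Loi98,Verd76}). Let $\Sigma$
be the image under $\pi$ of the set of points at which the restriction of $\pi$
to their stratum has rank at most $m-3$. This set of points is a finite union
of semialgebraic manifolds, on each of which $\pi$ has constant rank at most
$m-3$. Hence $\dim\Sigma\le m-3$.

Let $G$ be metrically regular at $\bar z=(\bar p,\bar y)$, with
$\bar y\notin\Sigma$. The mapping $h=\pi-\bar y$ is $1$-Lipschitz on $Z$. By
$(\ref{in:mr})$, it is $c$-open at every point of $Z$ near $\bar z$, with
$c=1/(1+\kappa)$. Solving $(\ref{inc:pert})$ amounts to finding a zero in $Z$
of $(p,y)\mapsto h(p,y)+g(p)$. If $m=1$, it suffices to lift the segments from
$0$ to $\pm cr/2$ and to use the intermediate value theorem along the lifts.
So let $m\ge2$, and let us check the hypotheses of Theorem \ref{thm:metric}.

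For small $r$, the set $B=Z\cap\ball{\bar z}{r}$ is compact, and it is
contractible by the local conic structure theorem. By Hardt's triviality
theorem, the sets $B\cap h^{-1}(y)$ have at most $N$ connected components, for
some $N$ independent of $r$ and $y$ (see \cite[Section 9.3]{BoCoRo98} for both
theorems). These components are semialgebraic, hence path connected. Thus
hypotheses (i)--(iii) hold for all small $r$.

Since $\bar y\notin\Sigma$, some $m-2$ components of $h$ form a mapping $h_1$
whose restriction to the stratum of $\bar z$ is a submersion at $\bar z$.
Condition (w) implies Whitney's condition (a), so $h_1$ is a submersion on all
strata near $\bar z$. In this situation, by \cite[Section 4]{Verd76}, the
coordinate vector fields of $\R^{m-2}$ lift through $h_1$ to rugose vector
fields on $Z$ near $\bar z$. Such fields are tangent to the strata, are locally
bounded, and have continuous local flows. Composing their flows for the times
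$t_1,\dots,t_{m-2}$, one gets a continuous mapping $E(z,t)\in Z$, defined near
$(\bar z,0)$, and a constant $\lambda\ge1$ such that
$$
   h_1(E(z,t))=h_1(z)+t,\qquad |E(z,t)-z|\le\lambda|t|.
$$
For all small $r$, hypothesis (iv) holds with $T(z,s)=E(z,s-h_1(z))$.

Theorem \ref{thm:metric} now shows that $(\ref{inc:pert})$ is solvable in
$\ball{\bar p}{3\lambda r}$, whenever $g$ is continuous on that ball and
$\sup|g|<cr/(32N\lambda)$. As $c$, $N$ and $\lambda$ do not depend on $r$, this
is persistent hemiregularity.
\end{proof}

The mapping $(p,u)\mapsto(Q(p),u)$ shows that the dimension $m-3$ cannot be
lowered.

If one wants only to deduce the hemiregularity of a mapping from the regularity
of its B-derivative, positive homogeneity gains exactly one more equation.

\begin{proposition}
Let $f:\R^n\longrightarrow\R^m$ be B-differentiable at $\bar p$, and let $f'$
be metrically regular at $(0,0)$. If $m\le3$, then $f$ is hemiregular at
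$(\bar p,f(\bar p))$. For $n>m\ge4$, it can happen that $f(\bar p)$ is not even
an interior point of $f(\R^n)$.
\end{proposition}

\begin{proof}
The mapping $(p,t)\mapsto(Q_{t^2}(p),t)$ has at the origin the metrically
regular B-derivative $(p,t)\mapsto(Q(p),t)$, and it omits all the values
$(0,t)$ with $t\ne0$. Adding variables and linear components, as in Example
\ref{ex:Q}, one obtains the second assertion. For $m\le2$, the first assertion
follows from Theorem \ref{thm:main}.

Let $m=3$, and assume that $\bar p=0$ and $f(0)=0$. By homogeneity, the
$L$-Lipschitz mapping $A=f'$ satisfies $(\ref{in:mr})$ globally, with some
$\kappa=1/c\ge1/L$. Given a unit vector $y$, choose orthonormal coordinates in
which $y=(1,0)\in\R\times\C$, and choose $\bar z$ with $A(\bar z)=y$ and
$|\bar z|\le\kappa$. Apply Theorem \ref{thm:metric} to $h=A-y$, with
$r=1/(2L)$ and $\lambda=2(\kappa+r)$. Hypotheses (i)--(iii) hold by Remark
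\ref{rem:pack}. On $\ball{\bar z}{r}$ one has $A_1\ge1/2$, and the mapping
$T(z,s)=(1+s)z/A_1(z)$ satisfies, for $|s|\le\rho<1$,
$$
   h_1(T(z,s))=s,\qquad
   |T(z,s)-z|=\frac{|z|}{A_1(z)}\,|s-h_1(z)|\le\lambda|s-h_1(z)|.
$$
So (iv) holds as well. The numbers $\rho$ and $R=\kappa+3\lambda Lr$ do not
depend on $y$. For all small $t>0$, the mapping $g(z)=t^{-1}f(tz)-A(z)$ is
continuous on $\ball{0}{R}$, with $\sup|g|<\rho$. Therefore the equation
$f(tz)=ty$ has a solution with $|z|\le R$, which proves hemiregularity.
\end{proof}

The last two remarks delimit the scope of the above results.

\begin{remark}
Among continuous semialgebraic mappings $f:\R^n\longrightarrow\R^m$ with
$n\ge m$, metric regularity always implies persistent hemiregularity exactly
when $m\le2$ or $n=m$. In view of Theorem \ref{thm:tame} and Example
\ref{ex:Q}, only the case $n=m$ needs a comment, and it follows from known
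facts. An open semialgebraic mapping between spaces of equal dimension has
finite fibres, and its Jacobian does not change sign (see
\cite[Theorem 3.1]{DinPha21}). Its local degree at $\bar p$ is thus nonzero.
Since $\bar p$ is isolated in its fibre, $(\ref{in:mr})$ gives
$|f(p)-f(\bar p)|\ge|p-\bar p|/\kappa$ near $\bar p$. Homotopy invariance of
the degree then yields every rate $a<1/\kappa$. The case $n=m\ge3$ for
arbitrary Lipschitz mappings is not settled here.
\end{remark}

\begin{remark}
In Theorem \ref{thm:main}, the space $\R^n$ cannot be replaced with an
arbitrary Banach space. Let $Y$ be the metric completion of the universal cover
of $\C\backslash\{0\}$. It consists of the points $(t,\theta)$, with $t>0$ and
$\theta\in\R$, and of one vertex. The mapping $h(t,\theta)=te^{i\theta}$ sends
each ball of $Y$ onto a disc of the same radius. Given $\delta>0$, modify $h$
where $t<\delta$ into $\delta e^{i\tilde\theta}$, with $\tilde\theta$ the point
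of $[-t/(\delta-t),t/(\delta-t)]$ nearest to $\theta$. The resulting mapping is
continuous, has no zero, and differs from $h$ by at most $2\delta$.

By \cite{JLPS02}, every complete separable geodesic space, and in particular
$Y$, is the image of $\ell_1$ under a Lipschitz mapping satisfying
$(\ref{in:mr})$ globally. Composing such a mapping with $h$, one gets a
counterexample with two equations on $\ell_1$. Whether there is one on a
Hilbert space is left open.
\end{remark}


\end{document}
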